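# Weisfeiler and Leman Run Out of Time: Realizable Color Histograms of Temporal Event Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message passing classifier on the augmented event graph of a temporal graph sees its input only through a histogram of Weisfeiler-Leman colors. We ask which histograms can occur. For static graphs, the histograms supported on a finite list of colors are governed by linear equations over $\mathbb N$. We show that for every finite maximum waiting time, temporal graphs are governed by linear equations over $\mathbb N[x]$, and that every such system arises after two rounds of refinement. As a result, color *counts* can define any recursively enumerable set, whereas color *proportions* have a computable polyhedral description. It is decidable whether some temporal graph uses only listed colors and contains a given color at least once, but undecidable whether one contains it exactly once. Without a limit on waiting, the counts are those of Petri nets, and the latter problem is Ackermann-complete.

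## 1 Motivation

In a temporal graph, influence travels along time-respecting paths. Heeg, Sauer, Mutzel and Scholtes [1] encode these paths in a static *augmented event graph* and classify temporal graphs by message passing on it. Since the encoding is an ordinary directed graph, the distinguishing power of their architecture is that of the directed Weisfeiler-Leman test, D-WL [2].

This settles when two inputs receive the same color histogram. It leaves open which histograms temporal graphs can produce at all. The answer determines which combinations of local patterns are consistent, and whether a classifier can ever return a given output.

Some restrictions are evident. Every vertex of a static graph may have a successor, but some event of a temporal graph must come last. Since D-WL sees neither timestamps nor cycles, one might expect the remaining restrictions to be equally simple. We show that they are arbitrarily complicated for counts, yet tame for proportions. Our contributions are:

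- For every finite waiting time, we translate in both directions between realizable histograms and homogeneous linear systems over $\mathbb N[x]$ (Theorem 1).
- We identify the sets that color counts define. They are the recursively enumerable sets for finite waiting time, and the sections of Petri net reachability sets for unlimited waiting time (Theorem 2).
- We compute all realizable color proportions, for every waiting time (Theorem 3).
- We deduce that, on unlabeled temporal graphs with boundedly many events per node, the architecture of [1] can be verified with mean or max pooling, but not with sum pooling (Theorem 4).

## 2 Related Work

The expressivity of temporal graph neural networks has been studied through variants of the WL test [1, 4, 5] and through product logics [6]. Madathil, Meeks and Roth [7] prove a Lovász-style isomorphism theorem for temporal graphs. These works concern what an invariant distinguishes or expresses, whereas we study its range. Realization problems have been considered for event graphs annotated with inter-event times [8] and for reachability graphs [9]. There the whole graph is given. In our setting only local views are given, and the size is unbounded.

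For static graphs the range is understood. Otto [10] inverts the invariants of two-variable counting logic, and Kopczyński and Tan [11] show that its spectra are semilinear. Verification of static networks is undecidable with unbounded numerical labels [12] or unbounded degree [13]; see [14] for a recent decidable class. Our lower bounds use neither, and they hold in a setting whose static counterpart is decidable.

Our proofs build on two further lines of work. Narendran [15] showed that inhomogeneous linear systems over $\mathbb N[x]$ are undecidable. Our encoding of Diophantine equations is a variant of his reduction. For homogeneous systems, Einsiedler, Mouat and Tuncel [16] and Dong [17] give local-global criteria for positive solutions. We follow their use of Pólya's theorem and prove a version that prescribes the value at $x=1$.

The representation of Petri net runs by acyclic graphs is classical [18] and is also used for DAG automata [19]. Reachability becomes undecidable when transitions can test the ages of tokens [20]. WL colors offer no such test, and our main construction obtains exact delays without one.

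## 3 Preliminaries

A *temporal graph* consists of a finite set $V$ of *nodes* and a finite set of *events* $(u,v;t)\in V\times V\times\mathbb N$, with tail $u$, head $v$ and time $t$. Fix a maximum waiting time $\delta\in\{1,2,\dots\}\cup\{\infty\}$. The setting of [1] is that of finite $\delta$. An event $e$ *precedes* $e'$, written $e\prec e'$, if the head of $e$ is the tail of $e'$ and $1\le t(e')-t(e)\le\delta$.

**Definition 1 (Augmented event graph [1]).** The *vertices* of the augmented event graph are the nodes, with label 0, and the events, with label 1. It has arcs $u\to e\to v$ for each event $e=(u,v;t)$, and arcs $e\to e'$ for $e\prec e'$.

**Definition 2 (Colors and histograms).** In a labeled digraph, $c^{(0)}(v)$ is the label of $v$, and
$$c^{(i+1)}(v)=\big(c^{(i)}(v),\ \{\!\{c^{(i)}(u):u\to v\}\!\},\ \{\!\{c^{(i)}(u):v\to u\}\!\}\big).$$
A *$k$-color* is any expression of this form with depth $k\ge1$, whether or not it occurs in a graph. Let $S$ be a finite set of $k$-colors. Consider the temporal graphs whose augmented event graphs have all their $k$-colors in $S$. We write $H_\delta(S)\subseteq\mathbb N^S$ for the set of their color histograms.

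**Definition 3 (Section).** A *section* of $R\subseteq\mathbb N^n$ is a set $\{Lh:h\in R,\ Mh\ge b\}$, where $M$ and $b$ have entries in $\mathbb Z$ and $L$ has entries in $\mathbb N$.

Thus a section imposes linear conditions on the counts and reports some totals. A section of a section is again a section.

A *Petri net* has finitely many places, an initial marking (a vector of token counts), and finitely many transitions. Firing a transition removes a fixed multiset of tokens, which must be present, and adds another. The *reachability set* consists of all markings obtainable in this way.

Besides standard linear and integer programming and Tarski's decision procedure for the reals, we use three results.

- **(F1)** Every recursively enumerable subset of $\mathbb N^r$ is a projection of the set of zeros over $\mathbb N$ of an integer polynomial [21].
- **(F2)** Petri net reachability is Ackermann-complete under primitive recursive reductions [22–24]. By standard reductions [25], so are reachability of the zero marking and nonemptiness of a section of the reachability set.
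- **(F3)** If $p\in\mathbb R[x]$ is positive on $(0,\infty)$, then $(1+x)^Np$ has nonnegative coefficients for all large $N$. This is the univariate case of Pólya's theorem [26, Theorem 56].

## 4 Color Histograms of Temporal Graphs

We begin with the static case, which is essentially known [10, 11]. Appendix A includes a proof.

**Observation 1.** The histograms of arbitrary labeled digraphs with colors in $S$ form a linear image of the solution set over $\mathbb N$ of a computable homogeneous linear system. Their sections are therefore effectively semilinear.

In the temporal case, the natural numbers are replaced by polynomials whose exponents record time.

**Definition 4.** For a matrix $A$ over $\mathbb Z[x]$ with $n$ columns, let
$$Z(A)=\{f(1): f\in\mathbb N[x]^n,\ Af=0\}\subseteq\mathbb N^n.$$

**Theorem 1.**

(i) Given $\delta\le\infty$ and $S$, one can compute $A$ and a matrix $L$ over $\mathbb N$ such that $H_\delta(S)=L\,Z(A)$.

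(ii) Given $\delta<\infty$ and $A$, one can compute a set $S$ of 2-colors and colors $c_1,\dots,c_n\in S$ such that
$$Z(A)=\{(h(c_1),\dots,h(c_n)):h\in H_\delta(S)\}.$$

*Proof sketch.* For (i), cut every event in half. Each node is left with one of finitely many local timelines, up to shifting it and stretching its long pauses. The halves can be rejoined exactly when the generating functions of their times agree.

For (ii), colors must enforce exact delays. At a single node, replacing every delay $g$ by $\delta+1-g$ preserves $\prec$. For even $\delta$, the relation at one node therefore fixes no delay. However, colors can force an event at time $t$ to have successors at all of $t+1,\dots,t+\delta$. Followed by its mirror image, this construction gives
$$(x+\dots+x^{\delta})\,P=(x^{-\delta}+\dots+x^{-1})\,Q$$
for the generating functions $P$ and $Q$ of the entering and leaving times. Cancellation yields $Q=x^{\delta+1}P$, however the individual copies are connected. (Full proofs in Appendices A and B.) ∎

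Let $\mathrm{ONCE}_\delta$ be the following problem: given $S$ and $c\in S$, is there an $h\in H_\delta(S)$ with $h(c)=1$?

**Theorem 2 (Counts).**

(i) For every finite $\delta$, the sections of the sets $H_\delta(S)$ are exactly the recursively enumerable sets of vectors over $\mathbb N$, and $\mathrm{ONCE}_\delta$ is undecidable.

(ii) The sections of the sets $H_\infty(S)$ are exactly the sections of Petri net reachability sets, and $\mathrm{ONCE}_\infty$ is Ackermann-complete.

Both statements remain true if only 2-colors are allowed.

*Proof sketch.* A polynomial in $\mathbb N[x]$ with value 1 at $x=1$ is a monomial. For monomials $a,b,c$, the equation $(1-x)^2W=a-2b+c$ forces $W(1)$ to be a square. Together with Theorem 1 and (F1), this gives (i). For $\delta=\infty$ only the order of times matters. Sets of simultaneous events then decompose into finitely many kinds of pieces, which act as transitions. (Full proof in Appendix C.) ∎

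### Comparison with Color Proportions

The undecidability depends on a color that occurs exactly once. Up to scaling, the same sets are simple.

**Theorem 3 (Proportions).** Given $\delta\le\infty$ and $S$, one can compute finitely many systems of homogeneous linear equations and strict linear inequalities whose rational solution sets have the union
$$\{\lambda h:\lambda\in\mathbb Q_{>0},\ h\in H_\delta(S)\}.$$
In particular, it is decidable whether some $h\in H_\delta(S)$ has $h(c)\ge1$.

*Proof sketch.* Fix the set of nonzero unknowns in $Af=0$, and let the columns of $B$ be a basis of the corresponding solutions over $\mathbb Q[x]$. A solution over $\mathbb N[x]$ yields a positive vector in the image of $B(r)$ for every real $r>0$. This condition is decidable. When it holds, we show that every positive rational vector in the image of $B(1)$ is attained up to scale. (Full proof in Appendix D.) ∎

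The condition can fail at a single value of $r$. For example, $g=(2x-1)^2f$ has no nonzero solution over $\mathbb N[x]$, and the only obstruction is at $r=1/2$. By Theorem 1(ii), such obstructions occur for temporal graphs.

**Corollary 1.** Given $\delta$ and a nonempty labeled digraph $X$, it is decidable whether some nonempty augmented event graph has the same color proportions as $X$ at every depth.

*Proof.* Choose $s$ such that $c^{(s)}$ determines $c^{(s+1)}$ on $X$. Suppose that $Y$ has the same proportions as $X$ at depth $s+1$. Then $c^{(s)}$ determines $c^{(s+1)}$ on the disjoint union of $X$ and $Y$, and hence determines all later colors. So it suffices to test depth $s+1$, using Theorem 3. ∎

## 5 Message Passing and Pooling in Event Graphs

A *classifier* starts from one-hot encodings of the two vertex labels and applies one or more layers
$$F'(v)=\mathrm{ReLU}\Big(WF(v)+W_{\rm in}\sum_{u\to v}F(u)+W_{\rm out}\sum_{v\to u}F(u)+b\Big).$$
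It then pools over all vertices, applies a feedforward ReLU network, and *accepts* if the output is positive. Weights are rational and arithmetic is exact. The experiments of [1] use three message passing layers and sum pooling.

**Theorem 4.** Given a classifier and $d$, consider whether it accepts some nonempty input in which each node has in-degree and out-degree at most $d$. For temporal inputs, degrees count events. This problem has the following status.

| Inputs | Sum pooling | Mean or max pooling |
|---|---|---|
| Arbitrary digraphs with labels 0, 1 | decidable in elementary time | decidable |
| Temporal graphs, $\delta=\infty$ | Ackermann-complete | decidable |
| Temporal graphs, any fixed finite $\delta$ | undecidable | decidable |

The lower bounds hold with two message passing layers.

*Proof sketch.* The degree bound leaves finitely many colors. Sum pooling tests linear conditions on their counts, mean pooling tests their proportions, and max pooling tests which of them occur. (Full proof in Appendix E.) ∎

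## 6 Conclusion

Results on distinguishing power pass unchanged from static graphs to augmented event graphs, but results on realizability do not. Color counts are semilinear in the static case. The order of events raises them to the level of Petri nets, and a finite waiting time raises them to all recursively enumerable sets. Proportions remain polyhedral throughout.

**Limitations and Open Issues.** A finite list of colors bounds the number of events per node, so our decidability results do not cover unbounded degree. The delay construction uses integer timestamps, as in [1], and we do not treat real ones. We leave open the case of 1-colors and the complexity of Theorem 3. The lower bounds in Theorem 4 concern constructed weights, not typical trained networks.

## References

1. F. Heeg, J. Sauer, P. Mutzel, I. Scholtes. Weisfeiler and Leman follow the arrow of time. arXiv:2505.24438.
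2. E. Rossi et al. Edge directionality improves learning on heterophilic graphs. LoG 2023.
3. C. Morris et al. Weisfeiler and Leman go neural. AAAI 2019.
4. A. Souza, D. Mesquita, S. Kaski, V. Garg. Provably expressive temporal graph networks. NeurIPS 2022.
5. P. Wałęga, M. Rawson. Expressive power of temporal message passing. arXiv:2408.09918.
6. M. Sälzer, P. Wałęga, M. Lange. The logical expressiveness of temporal GNNs via two-dimensional product logics. arXiv:2505.11930.
7. J. Madathil, K. Meeks, M. Roth. The parameterised complexity of temporal motif counting, and a Lovász-style isomorphism theorem. arXiv:2607.08614.
8. A. Mellor. The temporal event graph. arXiv:1706.02128.
9. T. Erlebach, O. Michail, N. Morawietz. Recognizing and realizing temporal reachability graphs. arXiv:2503.15771.
10. M. Otto. Canonization for two variables and puzzles on the square. Ann. Pure Appl. Logic, 1997.
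11. E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. SIAM J. Comput., 2015.
12. M. Sälzer, M. Lange. Fundamental limits in formal verification of message-passing neural networks. ICLR 2023.
13. M. Benedikt, C.-H. Lu, T. Tan. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151.
14. M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108.
15. P. Narendran. Solving linear equations over polynomial semirings. LICS 1996.
16. M. Einsiedler, R. Mouat, S. Tuncel. When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element? Monatsh. Math., 2003.
17. R. Dong. Solving homogeneous linear equations over polynomial semirings. arXiv:2209.13347.
18. U. Goltz, W. Reisig. The non-sequential behaviour of Petri nets. Information and Control, 1983.
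19. D. Chiang, F. Drewes, D. Gildea, A. Lopez, G. Satta. Weighted DAG automata for semantic graphs. Computational Linguistics, 2018.
20. V. Valero Ruiz, D. de Frutos Escrig, F. Cuartero Gómez. On non-decidability of reachability for timed-arc Petri nets. PNPM 1999.
21. Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
22. J. Leroux, S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. LICS 2019.
23. W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. FOCS 2021.
24. J. Leroux. The reachability problem for Petri nets is not primitive recursive. FOCS 2021.
25. M. Hack. *Decidability Questions for Petri Nets.* PhD thesis, MIT, 1976.
26. G. Hardy, J. Littlewood, G. Pólya. *Inequalities.* Cambridge University Press, 1952.

## A From Histograms to Polynomial Systems

Fix a set $S$ of $k$-colors. For a $k$-color $c$ and $i\le k$, obtain $c|_i$ by taking the first component $k-i$ times. Thus $c^{(k)}(v)|_i=c^{(i)}(v)$. We call $c$ a *node color* or an *event color* according to its label $c|_0$. Let $d$ bound the sizes of all multisets occurring in $S$. Put $\Delta=\delta+1$ for finite $\delta$, and $\Delta=1$ for $\delta=\infty$.

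A *name* is an element of $\{1,\dots,d^2+1\}$. Names serve only to prevent duplicate events. A *tag* consists of an event color in $S$ and a name.

**Definition 5 (Profile).** A *profile* $p$ consists of

- a node color $c_p\in S$ and a name;
- *slots* $1,\dots,\ell_p$, where $1\le\ell_p\le2d+1$, and *gaps* $g_1,\dots,g_{\ell_p-1}\in\{1,\dots,\Delta\}$;
- at most $d$ *in-ports* and at most $d$ *out-ports*, each with a slot and a tag.

A *placement* gives the slots times $t_1<\dots<t_{\ell_p}$ in $\mathbb N$ with $\min(t_{j+1}-t_j,\Delta)=g_j$.

For an in-port $a$ and an out-port $b$, write $a\prec b$ if $1\le t(b)-t(a)\le\delta$. This does not depend on the placement. Indeed, for finite $\delta$ the difference is either fixed or exceeds $\delta$ in absolute value, and for $\delta=\infty$ only the order matters.

Write $c(a)$ for the color in the tag of port $a$. The profile $p$ is *admissible* if the following hold for all $0\le i<k$.

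- **(A1)** Every in-port carries the name of $p$. Out-ports in the same slot carry distinct names.
- **(A2)** The in-multiset of $c_p|_{i+1}$ is $\{\!\{c(a)|_i:a\text{ an in-port}\}\!\}$. The same holds for the out-multiset and the out-ports.
- **(A3)** For each out-port $b$, the in-multiset of $c(b)|_{i+1}$ consists of $c_p|_i$ and all $c(a)|_i$ with $a\prec b$. For each in-port $a$, the out-multiset of $c(a)|_{i+1}$ consists of $c_p|_i$ and all $c(b)|_i$ with $a\prec b$.

The admissible profiles form a finite computable set. The *weight* $\omega(p)\in\mathbb N^S$ counts $c_p$ and the colors of the out-ports. A finite family of placed admissible profiles is *balanced* if, for every tag and time, it has equally many in-ports and out-ports.

**Lemma 1.** $H_\delta(S)$ is the set of total weights of balanced families.

*Proof.* Take a temporal graph with colors in $S$. Each node shares an in-neighbor with at most $d^2$ other nodes. We can therefore name the nodes greedily so that distinct out-neighbors of any node have distinct names. Tag each event with its color and the name of its head. Each node now defines a placed admissible profile, with one slot for each time at which it is active. An isolated node gets one empty slot. The family is balanced, and its total weight is the histogram.

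Conversely, take a balanced family and create one node per member. Match out-ports with in-ports of the same tag and time, and make each matched pair an event. By (A1), no triple $(u,v;t)$ is created twice.

Every vertex $v$ has an intended color $\hat c(v)$, taken from its profile or tag. We show $c^{(i)}(v)=\hat c(v)|_i$ by induction on $i$. For $i=0$ the labels agree. For a node, the induction step is (A2). For an event, the in-neighbors are its tail and its predecessors, and (A3) at the tail gives the in-multiset. Likewise, (A3) at the head gives the out-multiset. ∎

**Proof of Theorem 1(i).** For each admissible profile $p$ and slot $j$, introduce unknowns $f_{p,j},w_{p,j}\in\mathbb N[x]$. For $j<\ell_p$, impose
$$x^{g_j}f_{p,j}-f_{p,j+1}=\begin{cases}0&\text{if }g_j<\Delta,\\(1-x)\,w_{p,j}&\text{if }g_j=\Delta.\end{cases}\tag{1}$$
For a tag $\gamma$, let $m_{p,j}(\gamma)$ be the number of in-ports minus the number of out-ports with that tag in slot $j$ of $p$. For every tag, impose
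$$\sum_{p,j}m_{p,j}(\gamma)f_{p,j}=0.\tag{2}$$

Given a balanced family, let $f_{p,j}$ be the sum of $x^{t_j}$ over its members with profile $p$. Then (2) expresses balance. Equation (1) holds for suitable $w_{p,j}$, since $(x^s-x^t)/(1-x)\in\mathbb N[x]$ for $s\le t$.

Conversely, take a solution and regard each polynomial as a multiset of exponents. Setting $x=1$ in (1) shows that $f_{p,1},\dots,f_{p,\ell_p}$ have the same size. Suppose $g_j=\Delta$. The coefficient of $x^t$ in $w_{p,j}$ is the number of exponents at most $t$ in $x^\Delta f_{p,j}$, minus the corresponding number for $f_{p,j+1}$. It is nonnegative for all $t$. Hence the $i$-th smallest exponent of $f_{p,j+1}$ exceeds that of $f_{p,j}$ by at least $\Delta$. If $g_j<\Delta$, it exceeds it by exactly $g_j$.

So for each $i$, the $i$-th smallest exponents form a placement of $p$. The resulting family is balanced by (2). Its weight is $\sum_pf_{p,1}(1)\,\omega(p)$, which defines $L$. ∎

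**Proof of Observation 1.** Repeat Lemma 1 without time, with one profile per vertex and a single slot. Tag an arc with the colors of both ends and the name of its head. Require (A1), require (A2) for the colors at the far ends of the ports, and require that the color at each near end is $c_p$. The same gluing and induction apply. Balance is now one linear equation per tag in the multiplicities of the profiles. ∎

## B From Polynomial Systems to Histograms

### B.1 Gates

Let $\alpha(e)$ and $\beta(e)$ be the numbers of predecessors and successors of an event under $\prec$. The 1-color of $e$ amounts to the *pair* $(\alpha(e),\beta(e))$. The 2-color of a node therefore amounts to two multisets: the pairs of its in-events and the pairs of its out-events.

Put $\rho=\delta$ for finite $\delta$, and $\rho=1$ otherwise. A *rank* is an element of $\{0,\dots,\rho-1\}$. Fix a finite set of *types*. A *link* $(\sigma,j;\tau,i)$ consists of a tail type $\sigma$, a tail rank $j$, a head type $\tau$ and a head rank $i$.

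A *rule* of type $\tau$ consists of a finite multiset $I$ of links with head type $\tau$ and a finite multiset $O$ of links with tail type $\tau$. Each nonzero rank may occur at most once as a head rank in $I$, and at most once as a tail rank in $O$.

Given a finite set $\mathcal R$ of rules, choose an integer $n_\tau$ for each type such that

- $n_\tau\ge\rho+\max(|I|,|O|)$ for all rules $(I,O)$, and
- the intervals $[n_\tau-\rho+1,n_\tau]$ are pairwise disjoint.

Encode the link $(\sigma,j;\tau,i)$ by the pair $(n_\sigma-j,\,n_\tau-i)$. A rule of type $\tau$ then defines a node 2-color with $n_\tau$ in-events and $n_\tau$ out-events:

- The in-pairs are the encodings of $I$, one pair $(0,n_\tau-i)$ for each nonzero head rank $i$ missing from $I$, and as many pairs $(0,n_\tau)$ as needed.
- The out-pairs are the encodings of $O$, one pair $(n_\tau-j,0)$ for each nonzero tail rank $j$ missing from $O$, and as many pairs $(n_\tau,0)$ as needed.

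A node with such a color is a *gate*. A *leaf* is a node with one in-event and no out-event, or the reverse.

Let $n_*=\max_\tau n_\tau$. The finite set $S(\mathcal R)$ contains the rule colors, the colors of leaves whose event has $\alpha,\beta\le n_*$, and all event 2-colors in which every multiset has size at most $n_*+1$.

An event is *inner* if both its ends are gates. At a gate of type $\tau$, an in-event has rank $n_\tau-\beta$ and an out-event has rank $n_\tau-\alpha$. On each side of a gate, every nonzero rank occurs exactly once, and rank 0 occurs at least once.

**Lemma 2.** Every temporal graph with colors in $S(\mathcal R)$ has the following properties.

(a) The types and ranks at the ends of the inner in-events and out-events of a gate form the multisets $I$ and $O$ of its rule.

(b) An in-event of rank 0 precedes every out-event of its gate.

(c) Let $\delta$ be finite. The in-events of rank 0 at a gate have a common time $s$, and any $\delta$ out-events of distinct ranks have the times $s+1,\dots,s+\delta$ in some order. Likewise, the out-events of rank 0 have a common time $s'$, and any $\delta$ in-events of distinct ranks have the times $s'-\delta,\dots,s'-1$.

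*Proof.* If the tail of $e$ is a leaf, then $\alpha(e)=0$. If it is a gate of type $\sigma$, then $\alpha(e)$ lies in the interval of $\sigma$, which consists of positive numbers. So $\alpha(e)$ determines whether the tail is a gate and, if so, its type and the rank of $e$ there. The same holds for $\beta(e)$ and the head. This proves (a).

An in-event of rank 0 has $n_\tau$ successors, which proves (b).

For (c), simultaneous out-events of a node have the same predecessors, and hence the same rank. So $\delta$ out-events of distinct ranks have distinct times. By (b), these times lie in $\{t(e)+1,\dots,t(e)+\delta\}$ for every in-event $e$ of rank 0. They fill this set and thereby determine $t(e)$. The second statement is symmetric. ∎

**Lemma 3.** Take a temporal graph with a rule at each node and a link on each event, such that the links entering and leaving each node are those of its rule. Suppose each node has integers $\rho\le s<s'$, with $s'=s+1$ if $\delta$ is finite, such that

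- its in-events of head rank $i$ occur at time $s-i$, and
- its out-events of tail rank $j$ occur at time $s'+j$.

Then leaves can be attached so that all colors lie in $S(\mathcal R)$ and each original node has the color of its rule.

*Proof.* For each pair with a zero entry in a node's rule color, attach a new leaf. Time its event by the same formulas.

If $\delta=\infty$, every in-event of the node precedes every out-event, as required. If $\delta$ is finite, an in-event of rank $i$ precedes an out-event of rank $j$ exactly when $i+j\le\delta-1$. It therefore misses precisely the $i$ out-events of ranks $\delta-i,\dots,\delta-1$, and so has $\beta=n_\tau-i$. Symmetrically, an out-event of rank $j$ has $\alpha=n_\tau-j$. Thus all pairs are as prescribed. ∎

### B.2 Proof of Theorem 1(ii)

Multiply each equation of $Af=0$ by $x$ and move the negative terms to the right. Write each side as a sum, with repetitions, of *terms* $x^Df_j$ with $D\ge1$. Different occurrences count as different terms. We use the following types and rules, in which all ranks are 0 unless stated otherwise.

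- **Sources.** Each unknown $f_j$ has a source type with a single rule, whose color is $c_j$. The rule has no in-link. It has one out-link for each term containing $f_j$, leading to the first type in that term's chain.
- **Chains.** Each term $x^Df_j$ has its own types $\sigma_1,\tau_1,\dots,\sigma_D,\tau_D$, with one rule each. One link enters $\sigma_1$ from the source. From $\sigma_l$ to $\tau_l$ there are $\delta$ links, namely $(\sigma_l,i;\tau_l,\delta-1-i)$ for $0\le i<\delta$. One link leaves $\tau_l$. It goes to $\sigma_{l+1}$ if $l<D$, and to the sink type of the equation if $l=D$.
- **Sinks.** Each equation has a sink type, with one rule for each pair of a left term and a right term. This rule has one in-link from the end of each of the two chains, and no out-link.

Let $S=S(\mathcal R)$ for this set of rules.

*Every graph gives a solution.* Take a temporal graph with colors in $S$ and histogram $h$. The *generating function* of a set of events is $\sum_e x^{t(e)}$. Let $f_j$ be the sum of $x^{s'}$ over the gates of color $c_j$, with $s'$ as in Lemma 2(c). Then $f_j(1)=h(c_j)$.

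Fix a term $x^Df_j$. Let $P_l$ be the generating function of the inner events entering gates of type $\sigma_l$. Let $Q_l$ be that of the inner events leaving gates of type $\tau_l$. By Lemma 2(a), $P_1=f_j$ and $P_{l+1}=Q_l$.

Count the events from type $\sigma_l$ to type $\tau_l$ first at their tails and then at their heads. Lemma 2(c) gives
$$(x+\dots+x^\delta)P_l=(x^{-\delta}+\dots+x^{-1})Q_l.$$
Hence $Q_l=x^{\delta+1}P_l$, and so $Q_D=x^{(\delta+1)D}f_j$.

The two inner in-events of a sink are simultaneous. Summing over the sinks of each equation yields $A(x^{\delta+1})f(x)=0$. Write
$$f(x)=\sum_{i=0}^{\delta}x^if^{(i)}(x^{\delta+1}).$$
Comparing exponents modulo $\delta+1$ gives $Af^{(i)}=0$ for each $i$. Thus $\sum_if^{(i)}$ is a solution over $\mathbb N[x]$, and $f(1)\in Z(A)$.

*Every solution gives a graph.* Let $Af=0$ with $f\in\mathbb N[x]^n$. For each monomial $x^t$ of $f_j$, counted with multiplicity, create a source with $s'=(\delta+1)(t+1)$. Give it a private copy of the chain of every term containing $f_j$. Throughout, $s'=s+1$.

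If the node of type $\sigma_l$ is entered at time $t_0$, give it $s=t_0$, and give the following node of type $\tau_l$ the value $s=t_0+\delta$. The link of tail rank $i$ between them then has time $t_0+1+i$ according to both ends. The event leaving $\tau_l$ has time $t_0+\delta+1$. So the chain of $x^Df_j$ ends at time $(\delta+1)(t+1+D)$.

Since $Af=0$, the left and right chain ends of each equation can be paired at equal times. Join each pair in a new sink. Lemma 3 gives a temporal graph with colors in $S$ and $h(c_j)=f_j(1)$. ∎

## C Color Counts

**Proof of Theorem 2(i).** Sections are recursively enumerable, because temporal graphs can be enumerated.

Conversely, let $X\subseteq\mathbb N^r$ be recursively enumerable. Apply (F1), move negative terms across, and introduce variables for subexpressions. Express products through $(u+v)^2=u^2+2uv+v^2$. Then $X$ is a projection of the solution set over $\mathbb N$ of finitely many linear equations and equations $v=u^2$.

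Represent each variable $v$ by the value $f_v(1)$ of an unknown $f_v\in\mathbb N[x]$. Represent the constant 1 by $z(1)$ for a further unknown $z$. Any homogeneous equation $\sum_i\lambda_if_i(1)=0$ with integer coefficients can be imposed by
$$\sum_i\lambda_if_i=(1-x)(w-w')$$
with new unknowns $w,w'\in\mathbb N[x]$. This handles the linear equations.

For each equation $v=u^2$, take new unknowns $a,b,c,U,W$. Impose
$$a(1)=b(1)=c(1)=z(1),\qquad U(1)=f_u(1),\qquad W(1)=f_v(1),$$
$$(1-x)U=a-b,\qquad(1-x)^2W=a-2b+c.\tag{3}$$
Suppose $z(1)=1$. Then $a=x^s$, $b=x^{s'}$ and $c=x^{s''}$ are monomials. Put $n=U(1)$. Differentiating (3) at $x=1$ gives $s'=s+n$ and $s''=s+2n$. Therefore
$$U=x^s(1+\dots+x^{n-1}),\qquad W=x^s(1+\dots+x^{n-1})^2,$$
and $W(1)=n^2$. Conversely, these formulas solve (3) for every $n\ge0$.

Apply Theorem 1(ii) to the resulting homogeneous system, and let $c_0$ be the color representing $z$. Then
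$$X=\{(h(c_1),\dots,h(c_r)):h\in H_\delta(S),\ h(c_0)=1\}.$$

Finally, fix a recursively enumerable but undecidable $X\subseteq\mathbb N$. Given $m$, add the equation that sets the first variable to $m$. The resulting instance $(S,c_0)$ of $\mathrm{ONCE}_\delta$ is positive exactly when $m\in X$. ∎

**Proof of Theorem 2(ii).** *From colors to nets.* Take one place $(p,j)$ for each admissible profile $p$ and slot $j$. A *step* is a vector $z$ over $\mathbb N$, indexed by the places, such that $\sum_{p,j}m_{p,j}(\gamma)z_{p,j}=0$ for every tag $\gamma$. The steps form a monoid with a finite computable generating set, its Hilbert basis.

For each generator $z$, create a transition. It removes $z_{p,j}$ tokens from $(p,j-1)$ for all $j\ge2$, and adds $z_{p,j}$ tokens to $(p,j)$ for all $j\ge1$. Start from the zero marking. We claim that
$$H_\infty(S)=\Big\{\sum_p\mu(p,\ell_p)\,\omega(p):\ \mu\text{ reachable},\ \mu(p,j)=0\text{ whenever }j<\ell_p\Big\}.$$

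In a balanced family, the slots placed at any one time form a step. Process the times in order, decompose each step into generators, and fire these. The required tokens are present before the step begins, since each member uses its slots at strictly increasing times.

Conversely, take a firing sequence that reaches such a marking $\mu$. Regard each firing as creating tokens on the places $(p,1)$ and moving tokens from $(p,j-1)$ to $(p,j)$. If a token enters $(p,j)$ in the $i$-th firing, give its slot $j$ the time $i$. Its times increase strictly, so they form a placement, because $\Delta=1$. The family is balanced, and Lemma 1 proves the claim.

*From nets to colors.* Given a net, add a transition $\theta_0$ that consumes nothing and produces the initial marking. Use the places and transitions as types. All ranks are 0, so links are just pairs of types. The rules are as follows.

- A transition $\theta$ has one rule. It has an in-link $(q,\theta)$ for each token consumed from place $q$, and an out-link $(\theta,q)$ for each token produced there.
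- A place $q$ has a rule with $I=\{(\theta,q)\}$ and $O=\{(q,\theta')\}$ for all $\theta,\theta'$. It also has a *final* rule with $I=\{(\theta,q)\}$ and $O=\emptyset$ for all $\theta$.

Take a temporal graph with colors in $S(\mathcal R)$ and exactly one gate of type $\theta_0$. By Lemma 2(b), times increase strictly along paths of inner events. So the gates form an acyclic digraph. Fire the transition gates in a topological order that begins with $\theta_0$, treating the place gates as tokens. By Lemma 2(a), this is a firing sequence, and its last marking counts the final gates of each place.

Conversely, take a firing sequence of the original net, prefixed by $\theta_0$ and numbered from 1. Create a node for each firing and each token. Firing $i$ gets $(s,s')=(2i,2i+1)$. A token produced by firing $i$ gets $s=2i+1$. It gets $s'=2j$ if firing $j$ consumes it, and $s'=2i+2$ if no firing does. Lemma 3 applies.

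Hence the reachability set is a section of $H_\infty(S(\mathcal R))$. If the final rules are omitted, the color of $\theta_0$ can occur exactly once if and only if the zero marking is reachable. Both translations are primitive recursive, so (F2) completes the proof. ∎

## D Color Proportions

Inequalities between vectors are understood coordinatewise.

**Lemma 4.** Let $B$ be a matrix over $\mathbb Q[x]$ with $m$ columns. Suppose that for every real $r>0$, some $y\in\mathbb R^m$ satisfies $B(r)y>0$. Let $y^*\in\mathbb Q^m$ satisfy $B(1)y^*>0$. Then there is a $y\in\mathbb Q[x]^m$ with $y(1)=y^*$ and $B(r)y(r)>0$ for all $r>0$.

*Proof.* We construct solutions near $\infty$, near 0 and in between, and then combine them.

Order the field $\mathbb Q(x)$ by the sign at all large arguments. Gordan's theorem of the alternative holds over every ordered field. So either $By>0$ is solvable over $\mathbb Q(x)$, or $z^{\mathsf T}B=0$ for some nonzero $z\ge0$. Evaluating at a large $r$ shows that the second case contradicts the hypothesis.

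Multiply a solution by the square of a common denominator. This gives $y_\infty\in\mathbb Q[x]^m$ with $By_\infty>0$ on $[b,\infty)$ for some rational $b>1$. The ordering by small positive arguments likewise gives $y_0\in\mathbb Q[x]^m$ with $By_0>0$ on $(0,a]$ for some rational $0<a<1$.

Let $K=[a/2,2b]$. Every $r\in K$ has a neighborhood on which a constant vector solves $By>0$. Use $y^*$ for $r=1$, and let all other neighborhoods omit 1. A partition of unity yields a continuous solution on $K$ with value $y^*$ at 1. Approximate it uniformly by rational polynomials, and add a small rational constant vector to restore that value. This gives $y_1\in\mathbb Q[x]^m$ with $y_1(1)=y^*$ and $By_1>0$ on $K$.

Now put
$$\tilde y=y_1+(x-1)^2\Big(\frac{3a}{4x}\Big)^Ny_0+(x-1)^2\Big(\frac{2x}{3b}\Big)^Ny_\infty .$$
We check that $B\tilde y>0$ for large $N$. Below, $C,D,\varepsilon>0$ denote suitable constants independent of $N$.

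- On $K$, the first summand contributes at least $\varepsilon$. The second contribution is nonnegative on $[a/2,a]$ and tends uniformly to 0 on $[a,2b]$. The third is nonnegative on $[b,2b]$ and tends uniformly to 0 on $[a/2,b]$.
- On $[2b,\infty)$, the first two contributions are at most $Cx^D$ in absolute value. For $N\ge D$, the third is at least $\varepsilon(4/3)^{N-D}x^D$.
- On $(0,a/2]$, the first and third contributions are at most $C$ in absolute value. The entries of $(x-1)^2By_0$ are at least a positive constant times $x^D$. So for $N\ge D$, the second contribution is at least $\varepsilon(3/2)^{N-D}$.

Thus $y=x^N\tilde y$ has the required properties. ∎

**Proof of Theorem 3.** Compute $A$ and $L$ by Theorem 1(i). For a nonempty set $J$ of columns of $A$, the module $\{f\in\mathbb Q[x]^J:A_Jf=0\}$ is free. Compute a basis from the Smith normal form, and let $B_J$ have this basis as its columns.

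Call $J$ *viable* if for every real $r>0$ the image of $B_J(r)$ contains a positive vector. This is a first-order statement about the reals, so it is decidable. Let $C_J$ be the set of rational vectors that vanish outside $J$ and whose restriction to $J$ is positive and lies in the image of $B_J(1)$. We claim that
$$\mathbb Q_{>0}\,Z(A)=\{0\}\cup\bigcup_{J\text{ viable}}C_J.\tag{4}$$

Let $f\ne0$ be a solution over $\mathbb N[x]$, and let $J$ index its nonzero entries. Then $f_J=B_Jy$ for a polynomial vector $y$, and $f_J(r)>0$ for all $r>0$. So $J$ is viable and $f(1)\in C_J$.

Conversely, let $J$ be viable and $v\in C_J$. Lemma 4 gives a vector $B_Jy$ of rational polynomials that are positive on $(0,\infty)$ and take the value $v_J$ at 1. By (F3), there are positive integers $N$ and $\lambda$ such that $\lambda(1+x)^NB_Jy$ has entries in $\mathbb N[x]$. Extended by zeros, this is a solution with value $\lambda2^Nv$ at 1. This proves (4).

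Finally, apply $L$ to (4). Each $C_J$ is defined by homogeneous equations and strict inequalities. Gaussian and Fourier–Motzkin elimination give a description of the same kind for $LC_J$. ∎

## E Verification of Classifiers

**Proof of Theorem 4.** Let the classifier have $k$ layers. Let $S_d$ be the set of $k$-colors in which every multiset has size at most $d+1$ and, for node colors, the two outer multisets have size at most $d$. A temporal graph obeys the degree bound exactly when all its colors lie in $S_d$.

The final embedding of a vertex is a computable function of its color. The pooled vectors that are accepted form a computable finite union of sets defined by strict and non-strict linear inequalities.

With sum pooling, the accepted histograms therefore form a finite union of sections of $H_\delta(S_d)$. For $\delta=\infty$, the translation in Appendix C and (F2) give the upper bound. With mean pooling, acceptance is a Boolean combination of linear conditions on the normalized histogram. With max pooling, it depends only on the support of the histogram. Theorem 3 and linear programming decide both of these cases.

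For arbitrary digraphs, use the $k$-colors whose multisets have size at most $d$. Observation 1 then reduces all three cases to integer programs whose number and size are elementary in the input.

For the lower bounds, take an instance $(S,c_0)$ of $\mathrm{ONCE}_\delta$ with 2-colors, and choose $d$ with $S\subseteq S_d$. As in Morris et al. [3], we build layers that give distinct colors linearly independent embeddings. Only the finitely many colors with multisets of size at most $d+1$ matter.

The one-hot input encodings are linearly independent. Suppose the embeddings of the $i$-colors are. Then distinct $(i+1)$-colors have distinct triples of own embedding, incoming sum and outgoing sum. Choose a rational linear functional $\varphi$ that takes distinct values $\varphi_1<\dots<\varphi_m$ on these triples, and put $\varphi_0=\varphi_1-1$. Use the units $\mathrm{ReLU}(\varphi-\varphi_{j-1})$ for $1\le j\le m$. Their values form a triangular matrix with positive diagonal, so the new embeddings are linearly independent.

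After two layers, the histogram $h$ is thus a rational linear function of the pooled sum. A final network with one hidden layer computes
$$1-|h(c_0)-1|-\sum_{c\in S_d\setminus S}h(c).$$
This is positive exactly when all colors lie in $S$ and $c_0$ occurs once. Theorem 2 now gives both lower bounds. ∎
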